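# A short proof of strong convergence to a common solution of finitely many monotone variational inequalities with Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Shahzad, Zegeye and Alotaibi. It states that a Halpern-type iteration, built from the resolvents of finitely many continuous monotone mappings in a reflexive Banach space, converges strongly to the Bregman projection of the anchor onto the set of common solutions of their variational inequalities. The hypotheses are the original ones. A common solution exists, the anchoring weights tend to zero and are not summable, and the resolvent parameters are bounded away from zero. The distance comes from a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. The proof rests on one inequality and one subsequence argument. It needs no preliminary bound on the iterates, no division into cases and no lemma on real sequences.

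**MSC:** 47H05; 47J05; 47J25

**Keywords:** Bregman distance; Halpern iteration; monotone mappings; strong convergence; variational inequalities

## 1 Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. For a convex Gâteaux differentiable function $f:E\to\mathbb R$, the *Bregman distance* [1] is
$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge 0 .$$
The *Bregman projection* $P_C^f(x)$ is the minimizer of $D_f(\cdot,x)$ over $C$.

**Remark 1.1** For $f=\|\cdot\|^2$ on a Hilbert space, $D_f(y,x)=\|y-x\|^2$ and $P_C^f$ is the metric projection.

A mapping $A:C\to E^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. Its *variational inequality* has the solution set
$$VI(C,A):=\{z\in C:\langle Az,y-z\rangle\ge0\ \text{ for all } y\in C\}.$$

Halpern [2] obtained strong convergence to fixed points by averaging each iterate with a fixed anchor $u$. In a smooth and uniformly convex space with duality mapping $J$ and generalized projection $\Pi_C$, Aoyama, Kimura and Kohsaka [3] analysed the version
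$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)JS_nx_n\big),\tag{1.1}$$
where $\{S_n\}$ is a strongly relatively nonexpansive sequence with a demiclosedness property. Suantai, Cho and Cholamjiak [4] studied Halpern's iteration for Bregman strongly nonexpansive mappings.

In 2013, Shahzad, Zegeye and Alotaibi [5] considered
$$x_{n+1}=P_C^f\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(w_n)\big),\tag{1.2}$$
where $f^*$ is the Fenchel conjugate of $f$, and $w_n$ is obtained from $x_n$ by applying in turn the resolvents of continuous monotone mappings $A_1,\dots,A_N$. Under the hypotheses restated in Section 3, they proved that $\{x_n\}$ converges strongly to the Bregman projection $p$ of $u$ onto $\bigcap_iVI(C,A_i)$.

**Remark 1.2** The proofs in [3] and [5] share a pattern. They bound the iterates by induction and derive a second recursive estimate from a subdifferential inequality in the dual space. They then run the limit argument twice, once with Xu's lemma [6] and once with Maingé's lemma [7]. Both lemmas also appear in the later treatment of Sipoş [8]. Saejung and Yotkaew [9] combined the two cases into one lemma on real sequences, which is then an ingredient to be proved separately. The recent finite-dimensional analysis of Barros, Guigues, Behling and Santos [10] also goes through a separate scalar lemma, proved by treating lower and upper limits in turn.

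The aim of this paper is to prove the theorem of [5] without this apparatus. We keep two nonnegative terms that are lost in the usual convexity estimate for (1.2). The resulting inequality shows that, at every step, either $D_f(p,x_n)$ shrinks by the factor $1-\alpha_n$, or the new iterate is as close to $u$ as $p$ is and nearly solves all the variational inequalities. Iterates of the second kind must approach $p$, and the theorem follows.

The theorem belongs to [5], and several ingredients below are classical: the three-point identity [11], Minty's argument [12], and the facts behind Lemma 2.1 [13, 14]. Deducing strong convergence from the bound $D_f(\cdot,u)\le D_f(p,u)$ is the closing step of Haugazeau-type methods [15]. Singling out the iterates at which a secondary objective lies below its optimal value is a device from hierarchical minimization [16, 17]. Our contribution is the way these are combined in Section 3, which we have not seen elsewhere.

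## 2 Preliminaries

From now on, $f:E\to\mathbb R$ satisfies the hypothesis of [5]:

**(H)** $f$ is a strongly coercive Legendre function, and on bounded subsets of $E$ it is bounded, uniformly Fréchet differentiable and totally convex.

Strong coercivity means that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Hence, for each fixed $v\in E$,
$$D_f(x,v)/\|x\|\to\infty\quad\text{as }\|x\|\to\infty.\tag{2.1}$$
Total convexity and uniform Fréchet differentiability on bounded sets mean, respectively, that for every nonempty bounded $B\subset E$,
$$\nu_B(t):=\inf_{x\in B,\ \|h\|=t}D_f(x+h,x)>0\quad\text{for all }t>0,$$
$$\rho_B(t):=\sup_{x\in B,\ \|h\|=t}\frac{D_f(x+h,x)}{t}\to0\quad\text{as }t\to0^+.$$
In particular, $D_f(y,x)>0$ for $y\ne x$. The Legendre property is used only through the fact that $\nabla f^*$ is the inverse of $\nabla f$ on the range of $\nabla f$ [18, Theorem 5.10].

Expanding the definition of $D_f$ gives the *three-point identity*
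$$\langle\nabla f(z)-\nabla f(x),y-z\rangle=D_f(y,x)-D_f(y,z)-D_f(z,x).\tag{2.2}$$
With $y=x$ it yields
$$\langle\nabla f(z)-\nabla f(x),z-x\rangle=D_f(x,z)+D_f(z,x)\ge0.\tag{2.3}$$

**Lemma 2.1** *Let $\{x_n\},\{y_n\}\subset E$, with $\{y_n\}$ bounded and $D_f(y_n,x_n)\to0$. Then $x_n-y_n\to0$ and $\nabla f(x_n)-\nabla f(y_n)\to0$ in norm.*

*Proof* Fix $t>0$, and let $B$ be the bounded set of points within distance $t$ of some $y_n$. If $\|x_n-y_n\|>t$, let $v_n\in B$ be the point of the segment $[y_n,x_n]$ at distance $t$ from $y_n$. Since $y_n-v_n$ is a positive multiple of $v_n-x_n$, (2.2) and (2.3) give
$$D_f(y_n,x_n)\ge D_f(y_n,v_n)\ge\nu_B(t)>0.$$
This can happen for only finitely many $n$, so $x_n-y_n\to0$.

Next, for $\|h\|=t$, identity (2.2) and $D_f(y_n+h,x_n)\ge0$ give
$$\langle\nabla f(x_n)-\nabla f(y_n),h\rangle\le D_f(y_n+h,y_n)+D_f(y_n,x_n).$$
With $B_0:=\{y_n:n\ge0\}$, it follows that
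$$\|\nabla f(x_n)-\nabla f(y_n)\|\le\rho_{B_0}(t)+D_f(y_n,x_n)/t.$$
Let $n\to\infty$ and then $t\to0^+$. □

If $y_n\to x$, then $D_f(y_n,x)\to0$. So Lemma 2.1 also shows that $\nabla f$ is continuous.

**Lemma 2.2** (Minty) *If $A:C\to E^*$ is continuous and monotone, then*
$$VI(C,A)=\{z\in C:\langle Ay,z-y\rangle\le0\ \text{ for all }y\in C\}.$$
*In particular, $VI(C,A)$ is closed and convex.*

*Proof* Monotonicity gives the inclusion $\subset$. If $z$ lies in the right-hand set and $y\in C$, testing with $y_t=z+t(y-z)$, $0<t\le1$, gives $\langle Ay_t,y-z\rangle\ge0$. Let $t\to0^+$. □

It remains to check that the iteration is well defined. For this purpose only, we use the Browder–Hartman–Stampacchia theorem [19, Chapter III, Section 1]: *if $G:C\to E^*$ is continuous and monotone, and for some $v\in C$*
$$\frac{\langle Gz-Gv,z-v\rangle}{\|z-v\|}\to\infty\quad\text{as }\|z\|\to\infty,\ z\in C,$$
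*then $VI(C,G)\neq\emptyset$.* The growth condition is void when $C$ is bounded.

**Lemma 2.3** *Let $A:C\to E^*$ be continuous and monotone, and let $\xi\in E^*$. There is exactly one $z\in C$ such that*
$$\langle Az+\nabla f(z)-\xi,y-z\rangle\ge0\quad\text{for all }y\in C.$$

*Proof* The mapping $G:=A+\nabla f-\xi$ is continuous, and (2.3) gives $\langle Gz-Gv,z-v\rangle\ge D_f(z,v)$ for $z,v\in C$. Existence follows from (2.1) and the theorem just quoted. Two solutions $z,v$ satisfy $\langle Gz-Gv,z-v\rangle\le0$, so $D_f(z,v)=0$ and $z=v$. □

Taking $A=0$ and $C=E$ shows that $\nabla f$ is onto $E^*$, so $\nabla f(\nabla f^*(\xi))=\xi$ for all $\xi\in E^*$. Taking $A=0$ and $\xi=\nabla f(x)$ gives a point $z\in C$ which, by (2.2), satisfies $D_f(y,x)\ge D_f(y,z)+D_f(z,x)$ for all $y\in C$. Thus $z$ is the unique minimizer $P_C^f(x)$, and
$$\big\langle\nabla f(P_C^fx)-\nabla f(x),\,y-P_C^fx\big\rangle\ge0\quad\text{for all }y\in C.\tag{2.4}$$
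The same holds with any nonempty closed convex set in place of $C$.

## 3 Main result

Let $A_1,\dots,A_N:C\to E^*$ be continuous and monotone. For $r>0$ and $x\in E$, Lemma 2.3, applied to $rA_i$ and $\xi=\nabla f(x)$, defines $T_{i,r}x$ as the unique $z\in C$ with
$$\langle A_iz,y-z\rangle+\frac1r\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\quad\text{for all }y\in C.$$
Consider the iteration
$$\begin{cases}x_0,u\in E\quad\text{arbitrary},\\ w_n=T_{N,r_n}\circ\cdots\circ T_{1,r_n}x_n,\\ x_{n+1}=P_C^f\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(w_n)\big),\quad n\ge0,\end{cases}\tag{3.1}$$
where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $r_n\ge c_1>0$. Theorem 3.1 of [5] is the case $x_0=u\in C$ of the following statement.

**Theorem 3.1** *Let $E$ be a real reflexive Banach space, let $f$ satisfy* (H), *and let $C\subset E$ be nonempty, closed and convex. Let $A_1,\dots,A_N:C\to E^*$ be continuous and monotone, with $\mathcal F:=\bigcap_{i=1}^NVI(C,A_i)\neq\emptyset$. Then the sequence $\{x_n\}$ given by* (3.1) *converges strongly to $P^f_{\mathcal F}(u)$.*

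*Proof* By Lemma 2.2, $\mathcal F$ is closed and convex. Put $p:=P_{\mathcal F}^f(u)$ and $a_n:=D_f(p,x_n)$. Label the points visited in step $n$ as
$$u_{n,0}:=x_n,\qquad u_{n,i}:=T_{i,r_n}u_{n,i-1}\quad(1\le i\le N),\qquad u_{n,N+1}:=x_{n+1},$$
so that $u_{n,N}=w_n$. Set $e_n:=\sum_{i=1}^{N+1}D_f(u_{n,i},u_{n,i-1})$.

*Step 1: the basic inequality.* For $y\in C$ and $1\le i\le N$, monotonicity and the definition of $T_{i,r_n}$ give
$$\langle A_iy,u_{n,i}-y\rangle\le\langle A_iu_{n,i},u_{n,i}-y\rangle\le\frac1{r_n}\big\langle\nabla f(u_{n,i})-\nabla f(u_{n,i-1}),y-u_{n,i}\big\rangle.\tag{3.2}$$
For $y=p$ the left side is nonnegative, so (2.2) gives
$$D_f(p,u_{n,i})\le D_f(p,u_{n,i-1})-D_f(u_{n,i},u_{n,i-1}).$$
Summing over $1\le i\le N$ and subtracting $D_f(x_{n+1},w_n)$, we get
$$D_f(p,w_n)-D_f(x_{n+1},w_n)\le a_n-e_n.$$
Now apply (2.4) to the definition of $x_{n+1}$, with $y=p$, and expand by (2.2):
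$$\begin{aligned}0&\le\alpha_n\langle\nabla f(x_{n+1})-\nabla f(u),p-x_{n+1}\rangle+(1-\alpha_n)\langle\nabla f(x_{n+1})-\nabla f(w_n),p-x_{n+1}\rangle\\&=\alpha_n\big[D_f(p,u)-D_f(x_{n+1},u)\big]+(1-\alpha_n)\big[D_f(p,w_n)-D_f(x_{n+1},w_n)\big]-a_{n+1}.\end{aligned}$$
The last two displays combine to
$$\big[a_{n+1}-(1-\alpha_n)a_n\big]+\alpha_nD_f(x_{n+1},u)+(1-\alpha_n)e_n\le\alpha_nD_f(p,u).\tag{3.3}$$

*Step 2: for each $\varepsilon>0$ and all sufficiently large $n$,*
$$a_{n+1}\le\max\{\varepsilon,(1-\alpha_n)a_n\}.\tag{3.4}$$
Suppose that (3.4) fails for all $n$ in an infinite set $S$. In this step, all limits are taken along $S$. For $n\in S$ the bracket in (3.3) is positive, so
$$D_f(x_{n+1},u)\le D_f(p,u)\qquad\text{and}\qquad e_n\le\frac{\alpha_n}{1-\alpha_n}D_f(p,u)\to0.\tag{3.5}$$
By the first inequality and (2.1), $\{x_{n+1}\}_{n\in S}$ is bounded. Shrinking $S$, we may assume that $x_{n+1}\rightharpoonup z\in C$.

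Since $e_n\to0$, we can apply Lemma 2.1 to the pairs $(u_{n,i},u_{n,i-1})$ for $i=N+1,N,\dots,1$ in turn, each application supplying the boundedness needed for the next. This gives $u_{n,i}\rightharpoonup z$ and $\nabla f(u_{n,i})-\nabla f(u_{n,i-1})\to0$ for each such $i$. As $r_n\ge c_1$, passing to the limit in (3.2) yields $\langle A_iy,z-y\rangle\le0$ for all $y\in C$ and $1\le i\le N$. Hence $z\in\mathcal F$ by Lemma 2.2.

By (2.2), the first inequality in (3.5), and (2.4) for the set $\mathcal F$,
$$0\le D_f(x_{n+1},p)\le\langle\nabla f(u)-\nabla f(p),x_{n+1}-p\rangle\to\langle\nabla f(u)-\nabla f(p),z-p\rangle\le0.$$
So $D_f(x_{n+1},p)\to0$, and (2.3) and Lemma 2.1 give
$$a_{n+1}\le\langle\nabla f(x_{n+1})-\nabla f(p),x_{n+1}-p\rangle\to0.$$
This is impossible, because $a_{n+1}>\varepsilon$ for $n\in S$.

*Step 3: conclusion.* If (3.4) holds for all $n\ge m$, then by induction
$$a_{n+1}\le\max\Big\{\varepsilon,\ a_m\prod_{k=m}^n(1-\alpha_k)\Big\}\quad\text{for }n\ge m.$$
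The product tends to $0$ because $\sum_k\alpha_k=\infty$. Since $\varepsilon$ is arbitrary, $D_f(p,x_n)\to0$, and Lemma 2.1 gives $x_n\to p$. □

The choices $N=1$, $C=E$ and $u=0$ recover Corollaries 3.2–3.4 of [5].

**Corollary 3.2** *Under the hypotheses of Theorem* 3.1, *the following hold.*

(i) *If $N=1$, then $x_n\to P^f_{VI(C,A_1)}(u)$.*

(ii) *If $C=E$, then $\{x_n\}$ converges strongly to the Bregman projection of $u$ onto $\bigcap_{i=1}^NA_i^{-1}(0)$.*

(iii) *If $u=0$, then $\{x_n\}$ converges strongly to the minimizer of $D_f(\cdot,0)$ over $\mathcal F$, whether or not $0\in C$.*

## 4 Application

The consequence for convex minimization drawn in [5, Theorem 4.1] follows as it does there.

**Theorem 4.1** *Let $E$, $f$ and $C$ be as in Theorem* 3.1. *Let $g_1,\dots,g_N:E\to\mathbb R$ be convex and continuously Fréchet differentiable, with $\mathcal F:=\bigcap_{i=1}^N\operatorname{arg\,min}_Cg_i\neq\emptyset$. Then the sequence given by* (3.1) *with $A_i=(\nabla g_i)|_C$ converges strongly to $P_{\mathcal F}^f(u)$.*

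*Proof* Each $A_i$ is continuous and monotone. A point $z\in C$ minimizes the convex function $g_i$ over $C$ exactly when $\langle\nabla g_i(z),y-z\rangle\ge0$ for all $y\in C$. Thus $\operatorname{arg\,min}_Cg_i=VI(C,A_i)$, and Theorem 3.1 applies. □

**Remark 4.2** The simplification comes from the two terms $\alpha_nD_f(x_{n+1},u)$ and $(1-\alpha_n)D_f(x_{n+1},w_n)$ retained in (3.3). The first supplies boundedness at the only indices where it is needed, and it also identifies the limit. It thereby replaces both the preliminary induction and the dual-space estimate (2.4) of [5]. The second lets the anchoring step be handled together with the resolvent steps. Comparing $a_{n+1}$ with $(1-\alpha_n)a_n$, rather than with $a_n$, leaves only the product in Step 3, so the lemmas of [6, 7, 9, 10] are not needed.

## References

1. Bregman, LM: The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. USSR Comput. Math. Math. Phys. **7**, 200–217 (1967)
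2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
3. Aoyama, K, Kimura, Y, Kohsaka, F: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628 (2012)
4. Suantai, S, Cho, YJ, Cholamjiak, P: Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. Comput. Math. Appl. **64**, 489–499 (2012)
5. Shahzad, N, Zegeye, H, Alotaibi, A: Convergence results for a common solution of a finite family of variational inequality problems for monotone mappings with Bregman distance function. Fixed Point Theory Appl. **2013**, 343 (2013)
6. Xu, HK: Another control condition in an iterative method for nonexpansive mappings. Bull. Aust. Math. Soc. **65**, 109–113 (2002)
7. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
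8. Sipoş, A: Abstract strongly convergent variants of the proximal point algorithm. arXiv:2108.13994 (2021)
9. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
10. Barros, P, Guigues, V, Behling, R, Santos, LR: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
11. Chen, G, Teboulle, M: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
12. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
13. Butnariu, D, Iusem, AN: Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization. Kluwer Academic, Dordrecht (2000)
14. Reich, S, Sabach, S: A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces. J. Nonlinear Convex Anal. **10**, 471–485 (2009)
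15. Bauschke, HH, Combettes, PL: Construction of best Bregman approximations in reflexive Banach spaces. Proc. Am. Math. Soc. **131**, 3757–3766 (2003)
16. Cabot, A: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. **15**, 555–572 (2005)
17. Solodov, M: An explicit descent method for bilevel convex optimization. J. Convex Anal. **14**, 227–237 (2007)
18. Bauschke, HH, Borwein, JM, Combettes, PL: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. Commun. Contemp. Math. **3**, 615–647 (2001)
19. Kinderlehrer, D, Stampacchia, G: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
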